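\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EFX}{EFX$_0$}
\newcommand{\false}{\textnormal{\texttt{false}}}

\title{Linear-Time Algorithms for EFX Orientations of Chores\\
on Graphs and Classes of Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies \EFX{} orientations of chores: the agents are the $n$ vertices of a graph, the chores are its $m$ edges, and each chore must go to one of its endpoints. Hsu and King (ECAI, 2025) found such an orientation, when one exists, in $O((n+m)^2)$ time, and showed that the existence problem is NP-complete for multigraphs. We lower the running time for graphs to $O(n+m)$ under the same assumptions. We then reach the same bound for multigraphs with at most two edges between any two vertices, provided that chores with zero marginal cost individually also have zero marginal cost together. This proviso holds for all additive, submodular, and cancelable costs. Unless $\mathrm{P}=\mathrm{NP}$, neither restriction can be dropped: the problem is NP-complete with three parallel edges and additive costs in $\{0,1,2\}$, and with two parallel edges and XOS costs. For symmetric additive costs, we obtain linear time on every multigraph with at least three vertices. In contrast, deciding whether an EF1 orientation exists is NP-complete already with two parallel edges and binary additive costs.
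\end{abstract}

\section{Introduction}

Suppose that indivisible tasks must be distributed among agents, and that each task can be performed by at most two of them. A stretch of road, for example, must be maintained by one of the two districts that it connects. Envy is unavoidable in such problems, since somebody has to take a task even if there is only one. A standard remedy is to ask for envy-freeness up to any item (EFX) \cite{caragiannis,gourves}.

Christodoulou et al.\ \cite{christodoulou} described instances of this kind by graphs. Agents are vertices, items are edges, and an agent is indifferent to the edges that do not touch it. Giving each item to one of its endpoints amounts to orienting the graph. When the items are goods, they proved that it is NP-complete to decide whether an EFX orientation exists.

Zhou et al.\ \cite{zhou} brought chores into this model. For chores, the criterion \EFX{} asks that an agent envy nobody once any single chore is deleted from its own bundle. The weaker criterion EFX$_-$ considers only deletions that lower the agent's cost, and EF1 is content with one successful deletion. The \EFX{} orientation problem was at first conjectured to be NP-complete, but Hsu and King \cite{hsuking} solved it in $O((n+m)^2)$ time on graphs with $n$ vertices and $m$ edges, with self-loops allowed. Li et al.\ \cite{li} independently obtained a polynomial-time algorithm for simple graphs.

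Both algorithms rest on the same fact: in an \EFX{} orientation of a graph, each agent receives either a single chore or a bundle of cost zero. This fact fails as soon as two edges may be parallel. Take a triangle, double each edge, and let all edges have additive unit cost. Giving every vertex one edge from each of its two sides is \EFX{}, although every bundle has cost $2$. Indeed, Hsu and King showed that the problem is NP-complete for multigraphs, using two vertices joined by many edges. Two questions remain. Is quadratic time needed for graphs, and how far into multigraphs does tractability extend?

\subsection{Our Contribution}

We address both questions. The \emph{multiplicity} of a multigraph is the largest number of edges joining two distinct vertices. Costs are monotone throughout and, as in \cite{hsuking}, a set of zero-cost chores has cost zero. We call a cost function \emph{closed} if the same holds for marginal costs with respect to every bundle. Additive, submodular, and cancelable costs are closed, and so are the costs studied in \cite{li}. Our results are the following.

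\begin{enumerate}
\item For graphs, an \EFX{} orientation can be found, or shown not to exist, in $O(n+m)$ time (Theorem~\ref{thm:graphs}). The decision problem is NL-complete (Corollary~\ref{cor:NL}).

\item For multigraphs with closed costs, the same task takes $O(2^h(n+m))$ time (Theorem~\ref{thm:main}). The parameter $h$, defined in Section~\ref{sec:multi}, counts only edges that lie in a class of three or more parallel edges whose two endpoints are both adjacent to all other vertices. In particular, the time is linear if the multiplicity is at most two, or if at most one vertex is adjacent to all others (Corollary~\ref{cor:linear}).

\item The \EFX{} orientation problem is NP-complete for multiplicity three, with additive costs in $\{0,1,2\}$ and no self-loops (Theorem~\ref{thm:three}). It is also NP-complete for multiplicity two with XOS costs, which need not be closed (Theorem~\ref{thm:xos}).

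\item The EF1 and EFX$_-$ orientation problems are NP-complete for multiplicity two, with additive costs in $\{0,1\}$ and no self-loops (Theorem~\ref{thm:ef1}).

\item For symmetric additive costs, the \EFX{} orientation problem can be solved in $O(n+m)$ time on every multigraph with $n\ge3$, whatever its multiplicity (Theorem~\ref{thm:symmetric}).
\end{enumerate}

Table~\ref{tab:summary} shows the resulting classification for additive costs. At multiplicity two, the stronger fairness criterion is the tractable one. The fifth result shows that the hardness of symmetric additive instances proved in \cite{hsuking} is confined to two agents.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & graphs & multiplicity $\le2$ & multiplicity $\le3$\\
\hline
\EFX{} & linear (Thm.~\ref{thm:graphs}) & linear (Cor.~\ref{cor:linear}) & NP-complete (Thm.~\ref{thm:three})\\
EF1 & linear \cite{hsuking} & NP-complete (Thm.~\ref{thm:ef1}) & NP-complete (Thm.~\ref{thm:ef1})
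\end{tabular}
\caption{The complexity of fair orientations of additive chores.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The closest work is that of Hsu and King \cite{hsuking}. The structural fact above is due to them and to Li et al.\ \cite{li}, and the idea of reducing the problem to \textsc{2SAT} comes from \cite{hsuking}. Our algorithm for graphs combines that fact with a more direct formula and the sequential at-most-one encoding of Sinz \cite{sinz}. Most of the new work in this paper concerns multigraphs, where the fact is unavailable.

The hardness results for multigraphs of chores in \cite{hsuking} start from \textsc{Partition}. They therefore need large numbers and unbounded multiplicity, and the one for \EFX{} also uses self-loops. Sun et al.\ \cite{sun} likewise prove hardness for EF1 with three vertices and many parallel edges. Our reductions for bounded multiplicity adapt the variable and clause gadgets of Ebenlendr et al.\ \cite{ebenlendr} for graph balancing. Similar gadgets appear in work on proportional orientations \cite{sun} and on envy-free orientations of goods \cite{kanellopoulos}.

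For goods, the parameterized complexity of fair orientations is studied in \cite{blazej,deligkas,kanellopoulos}. In particular, Kanellopoulos et al.\ \cite{kanellopoulos} find envy-free orientations of simple graphs by trying every orientation of a small set of special edges. We use the same kind of enumeration, for a different set of edges and a different remaining problem.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:graphs} and~\ref{sec:multi} contain the algorithms for graphs and for multigraphs. Section~\ref{sec:hard} contains the hardness results. Section~\ref{sec:additive} treats symmetric additive costs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Fair Orientation Problem}

An instance $(G,c)$ consists of a multigraph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges, and a cost function $c_i\colon 2^E\to\mathbb{R}_{\ge0}$ for each vertex $i$. The utility function of \cite{hsuking} is $-c_i$. Self-loops are allowed. Let $E_i$ be the set of edges incident to $i$, and for $i\ne j$ let $E_{ij}=E_i\cap E_j$. The multiplicity of $G$ is $\max_{i\ne j}|E_{ij}|$, so it does not limit the number of self-loops. A \emph{graph} has multiplicity at most one and at most one self-loop at each vertex.

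We write $c_i(e)$ for $c_i(\{e\})$. An edge $e\in E_i$ is \emph{free for $i$} if $c_i(e)=0$, and \emph{costly for $i$} otherwise. An edge is \emph{negative} if it is costly for each of its endpoints. We always make the assumptions of \cite{hsuking}:
\begin{itemize}
\item $c_i(S)=c_i(S\cap E_i)$ for every $S\subseteq E$;
\item $c_i(S)\le c_i(T)$ whenever $S\subseteq T$; and
\item $c_i(S)=0$ whenever $c_i(e)=0$ for all $e\in S$. In particular, $c_i(\emptyset)=0$.
\end{itemize}

An \emph{orientation} $\pi=(\pi_i)_{i\in V}$ is a partition of $E$ into possibly empty bundles $\pi_i\subseteq E_i$. We say that $i$ \emph{receives} the edges of $\pi_i$.

\begin{definition}[\EFX{}, EF1]
An orientation $\pi$ is \emph{\EFX{}} if $c_i(\pi_i\setminus\{e\})\le c_i(\pi_j)$ for all $i\ne j$ and all $e\in\pi_i$. It is \emph{EF1} if, for all $i\ne j$ with $\pi_i\ne\emptyset$, the inequality holds for some $e\in\pi_i$. For additive costs, it is \emph{EFX$_-$} if, for all $i\ne j$, the inequality holds for all $e\in\pi_i$ that are costly for $i$.
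\end{definition}

Let $r_i(X)$ be the largest cost to $i$ of a proper subset of $X$, with $r_i(\emptyset)=0$. The function $r_i$ is monotone, and $r_i(X)\le c_i(X)$. An orientation $\pi$ is \EFX{} exactly when
\begin{equation}\label{eq:efx}
r_i(\pi_i)\le c_i(\pi_j\cap E_{ij})\qquad\text{for all } i\ne j.
\end{equation}
A vertex $i$ is \emph{light} in $\pi$ if $r_i(\pi_i)=0$, and \emph{heavy} otherwise. By our assumptions, $i$ is light if and only if it receives at most one edge or receives only edges that are free for it. An orientation is \emph{light} if all vertices are light in it. A light vertex $i$ always satisfies \eqref{eq:efx}, so light orientations are \EFX{}.

For multigraphs we need the third assumption above in its marginal form.

\begin{definition}[Closed costs]
The function $c_i$ is \emph{closed} if for all $Y,W\subseteq E$,
\[
c_i(Y\cup\{g\})=c_i(Y)\text{ for all }g\in W
\quad\Longrightarrow\quad c_i(Y\cup W)=c_i(Y).
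\]
\end{definition}

By induction on $|W|$, it suffices to check the following: if $c_i(Y\cup W)=c_i(Y)=c_i(Y\cup\{g\})$ and $g\notin Y\cup W$, then $c_i(Y\cup W\cup\{g\})\le c_i(Y)$. This holds for submodular costs, and hence for additive costs, because the marginal cost of $g$ cannot grow. It holds for the costs in \cite{li}, where the marginal cost of an edge is either always zero or always positive. It also holds for cancelable costs \cite{berger}, for which $c_i(S)\le c_i(T)$ implies $c_i(S\cup\{g\})\le c_i(T\cup\{g\})$ whenever $g\notin S\cup T$; take $S=Y\cup W$ and $T=Y$.

\paragraph{Running times.}
An arithmetic operation on costs counts as one step. The algorithm for graphs only needs to know which edges are free for which endpoints. The algorithm for multigraphs also evaluates $c_i$ on sets, which it keeps as linked lists, and we count each such oracle call as one step. For additive costs no oracle is needed, since running sums give the same time bounds. All non-empty sets $E_{ij}$ are computed at the outset by radix sort in $O(n+m)$ time.

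An orientation can be tested for \EFX{} in $O(n+m)$ time. We compute $r_i(\pi_i)$ by leaving out each edge of $\pi_i$ in turn. If it is positive, we check that $i$ has $n-1$ neighbours and that \eqref{eq:efx} holds for each of them.

\subsection{Related Decision Problems}

\begin{definition}[\textsc{2SAT}]
Given a CNF formula with at most two literals per clause, decide whether it is satisfiable.
\end{definition}

\begin{definition}[\textsc{2P2N-3SAT}]
Given a CNF formula with three literals per clause, in which every variable has exactly two positive and two negative occurrences, decide whether it is satisfiable.
\end{definition}

\begin{definition}[\textsc{Vertex-Cover}]
Given a loopless graph $H$ and an integer $k\ge1$, decide whether some set of at most $k$ vertices meets every edge of $H$.
\end{definition}

\textsc{2SAT} is NL-complete \cite{papadimitriou}, and a satisfying assignment can be found in linear time if there is one \cite{aspvall}. \textsc{2P2N-3SAT} \cite{berman} and \textsc{Vertex-Cover} \cite{karp} are NP-complete.

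\section{\EFX{} Orientations of Graphs}\label{sec:graphs}

We begin with what \EFX{} demands of heavy vertices. Call a vertex $i$ \emph{dominant} if, for every $j\ne i$, the set $E_{ij}$ contains an edge that is costly for $i$. Part (3) below is the characterization from \cite{hsuking,li}.

\begin{proposition}\label{prop:heavy}
Let $\pi$ be an \EFX{} orientation of a multigraph $G$.
\begin{enumerate}
\item If $i$ is heavy, then every $j\ne i$ receives an edge of $E_{ij}$ that is costly for $i$. In particular, $i$ is dominant.
\item If at least two vertices are heavy, then every light vertex receives only edges that are free for it.
\item If $G$ is a graph, then $\pi$ is light.
\end{enumerate}
\end{proposition}
\begin{proof}
(1): By \eqref{eq:efx}, $c_i(\pi_j\cap E_{ij})>0$, so some edge of this set is costly for $i$.

(2): By (1), a light vertex receives an edge shared with each heavy vertex. It thus receives at least two edges, and these must all be free for it.

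(3): A heavy vertex $i$ would receive two edges, at least one of which joins it to another vertex $j$. That edge is all of $E_{ij}$, which contradicts (1).
\end{proof}

\textsc{FindLight} (Algorithm~\ref{alg:light}) looks for a light orientation of any multigraph. For each vertex $i$, it partitions $E_i$ into \emph{options} $O_{i,1},\dots,O_{i,d_i}$. The edges that are free for $i$, if there are any, form one option, and each edge that is costly for $i$ is an option by itself. A vertex is light exactly when its bundle is empty or lies inside one option. The formula $\phi$ has variables $x_{i,t}$ and $y_{i,t}$ for each option, and the following clauses:
\begin{itemize}
\item (type 1) for each edge $e$, the disjunction of the one or two variables $x_{i,t}$ with $e\in O_{i,t}$;
\item (type 2) $x_{i,t}\Rightarrow y_{i,t}$ for all $i$ and $1\le t\le d_i$;
\item (type 3) $y_{i,t-1}\Rightarrow y_{i,t}$ and $y_{i,t-1}\Rightarrow\neg x_{i,t}$ for all $i$ and $2\le t\le d_i$.
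\end{itemize}
Types 2 and 3 are the sequential encoding of \cite{sinz}.

\begin{algorithm}[ht]
\caption{\textsc{FindLight}$(G,c)$}\label{alg:light}
\textbf{Input:} A multigraph instance $(G,c)$.\\
\textbf{Output:} A light orientation, or \false{} if there is none.
\begin{algorithmic}[1]
\State build $\phi$ and search for a satisfying assignment
\If{there is none} \Return \false \EndIf
\State give each edge $e$ to an endpoint $i$ such that $e\in O_{i,t}$ and $x_{i,t}$ is true
\State \Return the resulting orientation
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:light}
In $O(n+m)$ time, \textsc{FindLight} returns a light orientation if one exists, and \false{} otherwise.
\end{lemma}
\begin{proof}
Let $\pi$ be light. Make $x_{i,t}$ true exactly when $\emptyset\ne\pi_i\subseteq O_{i,t}$, and put $y_{i,t}=\bigvee_{s\le t}x_{i,s}$. Each edge lies in a true option of the vertex that receives it, and each vertex has at most one true option. Hence $\phi$ is satisfied.

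Conversely, take a satisfying assignment. The type 1 clauses guarantee that every edge is given to an endpoint. If $x_{i,s}$ is true and $s<t$, then $y_{i,s},\dots,y_{i,t-1}$ are true, so $x_{i,t}$ is false. Every non-empty bundle therefore lies inside one option, and the orientation is light.

There are at most $2m$ options, so $\phi$ has size $O(m)$. It is built and solved in $O(n+m)$ time.
\end{proof}

\begin{theorem}\label{thm:graphs}
Given a graph of chores, one can find an \EFX{} orientation, or determine that there is none, in $O(n+m)$ time. The same holds for multigraphs with no dominant vertex.
\end{theorem}
\begin{proof}
In both cases the \EFX{} orientations are precisely the light ones, by parts (3) and (1) of Proposition~\ref{prop:heavy}. Apply Lemma~\ref{lem:light}.
\end{proof}

\begin{corollary}\label{cor:NL}
Given a graph, together with the edges that are free for each vertex, deciding whether it has an \EFX{} orientation is NL-complete.
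\end{corollary}
\begin{proof}
The formula $\phi$ can be written in logarithmic space, so the problem is in NL. For hardness, take a \textsc{2SAT} formula and remove repeated and tautological clauses. Create a vertex for each literal. Join complementary literals by a negative edge, and join the literals of each clause by an edge that is free for its endpoints (a self-loop for a unit clause). Given a satisfying assignment, send each negative edge to its false literal and each clause edge to a true literal. This orientation is light. Conversely, in a light orientation, declare a literal true if it does not receive its negative edge. Only true literals can receive clause edges, so every clause is satisfied.
\end{proof}

\section{\EFX{} Orientations of Multigraphs}\label{sec:multi}

Throughout this section, all cost functions are closed. A pair $\{i,j\}$ of distinct dominant vertices is \emph{thin} if $|E_{ij}|\le2$. If such a pair is not thin, the edges of $E_{ij}$ are \emph{core edges}. Let $h$ be the total number of core edges. The dominant vertices and the core edges can be listed in $O(n+m)$ time.

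Our algorithm \textsc{FindEFX} (Algorithm~\ref{alg:main}) divides the search according to the number of heavy vertices. \textsc{FindLight} covers the case of none. For one heavy vertex, \textsc{FindOneHeavy} narrows the search to at most four candidates. For two or more, once the core edges are oriented, only choices between edges of equal cost remain, and \textsc{FindManyHeavy} settles them with a second \textsc{2SAT} formula. We analyze these two routines first and then assemble them.

\subsection{\textsc{FindOneHeavy} (Algorithm~\ref{alg:one})}

This routine receives an instance that has no light orientation, and a dominant vertex $i$.

For $j\ne i$, let $Z_j$ be the set of edges of $E_{ij}$ that are free for $j$. Partition $E_{ij}$ into \emph{parts}: the set $Z_j$ if it is non-empty, and a singleton for each remaining edge. A part of $E_{ij}$ is \emph{top} if it maximizes $c_i$ among the parts of $E_{ij}$.

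A \emph{selection} $A=(A_j)_{j\ne i}$ chooses one part $A_j$ of each $E_{ij}$. It leaves $i$ with
\[
X(A)=E_i\setminus\bigcup_{j\ne i}A_j,
\]
which consists of the unselected parts and the self-loops at $i$. The number $d$ of unselected parts is the same for all selections. We call $A$ \emph{good} if
\begin{itemize}
\item[(G1)] $r_i(X(A))\le c_i(A_j)$ for all $j\ne i$; and
\item[(G2)] every edge outside $E_i$ is free for some endpoint $j$ with $A_j=Z_j$.
\end{itemize}
A good selection defines an orientation $\pi(A)$. Vertex $i$ receives $X(A)$, each $j\ne i$ receives $A_j$, and each edge outside $E_i$ goes to an endpoint provided by (G2).

\begin{lemma}\label{lem:selection}
Suppose that $G$ has no light orientation.
\begin{enumerate}
\item If $i$ is the only heavy vertex of some \EFX{} orientation, then a good selection exists.
\item If $A$ is good, then $\pi(A)$ is \EFX{} and $|X(A)|\ge2$.
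\item If $A$ is good, then every $A_j$ is a top part.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): Let $\pi$ be such an orientation. Each $j\ne i$ is light and receives an edge of $E_{ij}$, by Proposition~\ref{prop:heavy}(1). If $j$ receives only edges that are free for it, then $\emptyset\ne\pi_j\cap E_{ij}\subseteq Z_j$, and we put $A_j=Z_j$. Otherwise $\pi_j$ consists of a single edge of $E_{ij}\setminus Z_j$, and we put $A_j=\pi_j$. Then $A_j\supseteq\pi_j\cap E_{ij}$ for all $j\ne i$, and $X(A)\subseteq\pi_i$. So (G1) follows from \eqref{eq:efx} and monotonicity. In $\pi$, every edge outside $E_i$ goes to a vertex of the first kind, which gives (G2).

(2): In $\pi(A)$, a vertex $j$ with $A_j=Z_j$ receives only edges that are free for it, and every other $j\ne i$ receives one edge. Thus all vertices other than $i$ are light, and (G1) is condition \eqref{eq:efx} for $i$. If $|X(A)|\le1$, then $\pi(A)$ would be a light orientation.

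(3): Suppose that a part $Y$ of $E_{ij}$ has $c_i(Y)>c_i(A_j)$. Then $Y\subseteq X(A)$, and $c_i(Y)>r_i(X(A))$ by (G1). So $Y$ is not a proper subset of $X(A)$, that is, $Y=X(A)$. By (2), $|Y|\ge2$. Hence $Y=Z_j$, and $A_j$ is a singleton. Let $A'$ be obtained by selecting $Z_j$ in place of $A_j$. Then $X(A')=A_j$ has one edge, so $A'$ satisfies (G1). It also inherits (G2) from $A$. This contradicts (2).
\end{proof}

Ties can still leave exponentially many selections of top parts. We reduce them to the following \emph{candidates}.
\begin{itemize}
\item[(a)] If $d\le2$, every selection is a candidate. There are at most $2^d\le4$ of them.
\item[(b)] If $d\ge3$ and each $E_{ij}$ has a unique top part, the only candidate selects these parts.
\item[(c)] Otherwise, fix a vertex $k$ such that $E_{ik}$ has two distinct top parts $Y_1$ and $Y_2$. For each $Y\in\{Y_1,Y_2\}$, put
\[
D_Y=\{g\in E_i : c_i(Y\cup\{g\})>c_i(Y)\}.
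\]
The candidate $A^Y$ selects from each $E_{ij}$ a top part that contains $D_Y\cap E_{ij}$, and it selects $Z_j$ whenever $Z_j$ is such a part. If some $E_{ij}$ has no such part, $A^Y$ is omitted.
\end{itemize}

\begin{algorithm}[ht]
\caption{\textsc{FindOneHeavy}$(G,c,i)$}\label{alg:one}
\textbf{Input:} An instance with closed costs and no light orientation, and a dominant vertex $i$.\\
\textbf{Output:} An \EFX{} orientation or \false.
\begin{algorithmic}[1]
\For{each candidate $A$}
  \If{$A$ is good} \Return $\pi(A)$ \EndIf
\EndFor
\State \Return \false
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:one}
\textsc{FindOneHeavy} has the following properties.
\begin{enumerate}
\item Any orientation that it returns is \EFX{}.
\item If $i$ is the only heavy vertex of some \EFX{} orientation, then it returns an orientation.
\item It runs in $O(n+m)$ time.
\end{enumerate}
\end{lemma}
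\begin{proof}
(1): This is Lemma~\ref{lem:selection}(2).

(2): By Lemma~\ref{lem:selection}, there is a good selection $A$, and it selects only top parts. In cases (a) and (b), $A$ is itself a candidate.

In case (c), choose $Y\in\{Y_1,Y_2\}$ with $Y\ne A_k$, and write $X=X(A)$. We show that $A^Y$ exists and is good. The set $X$ contains $Y$ and at least two other parts, since $d\ge3$. So for every $g\in X$, the set $Y\cup\{g\}$ is a proper subset of $X$, and
\[
c_i(Y)\le c_i(Y\cup\{g\})\le r_i(X)\le c_i(A_k)=c_i(Y).
\]
It follows that $r_i(X)=c_i(Y)$ and $X\cap D_Y=\emptyset$. The latter means that $D_Y$ contains no self-loop, and that $D_Y\cap E_{ij}\subseteq A_j$ for every $j\ne i$. Hence $A^Y$ exists, and $A^Y_j=Z_j$ whenever $A_j=Z_j$. So $A^Y$ satisfies (G2).

The set $X'=X(A^Y)$ is disjoint from $D_Y$ as well. Since $c_i$ is closed, $c_i(Y\cup X')=c_i(Y)$. For every $j\ne i$ we obtain
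\[
r_i(X')\le c_i(Y\cup X')=c_i(Y)=r_i(X)\le c_i(A_j)=c_i(A^Y_j),
\]
where the last equality holds because both parts are top. This is (G1).

(3): The parts, their costs, and the two sets $D_Y$ are computed in $O(n+m)$ steps. There are at most four candidates, and each is built and tested in $O(n+m)$ steps.
\end{proof}

\subsection{\textsc{FindManyHeavy} (Algorithm~\ref{alg:many})}

This routine receives an instance and an orientation $\omega$ of the core edges.

Fix a \emph{default} endpoint for each edge that is not a self-loop and has a non-dominant endpoint. It is a non-dominant endpoint for which the edge is free, if there is one. Failing that, it is the dominant endpoint, if there is one. Remaining choices are made arbitrarily. An orientation is \emph{$\omega$-admissible} if
\begin{itemize}
\item[(A1)] it agrees with $\omega$ on the core edges;
\item[(A2)] each edge that has a default endpoint goes to that endpoint; and
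\item[(A3)] each thin pair $\{i,j\}$ is \emph{split}: $E_{ij}$ consists of an edge $e$ received by $i$ and an edge $f$ received by $j$, with $c_i(e)\le c_i(f)$ and $c_j(f)\le c_j(e)$.
\end{itemize}

\begin{lemma}\label{lem:admissible}
Suppose that an \EFX{} orientation $\pi$ extends $\omega$ and has at least two heavy vertices. Then some $\omega$-admissible orientation is \EFX{}.
\end{lemma}
\begin{proof}
We first show that $\pi$ satisfies (A3). Let $\{i,j\}$ be thin. Suppose that $i$ receives all of $E_{ij}$. Being dominant, it then receives an edge that is costly for it, so it is heavy by Proposition~\ref{prop:heavy}(2). By Proposition~\ref{prop:heavy}(1), $j$ receives an edge of $E_{ij}$, a contradiction. Likewise, $j$ does not receive all of $E_{ij}$. Hence $E_{ij}=\{e,f\}$ with $e\in\pi_i$ and $f\in\pi_j$. If $i$ is light, then $c_i(e)=0\le c_i(f)$ by Proposition~\ref{prop:heavy}(2). If $i$ is heavy, then $|\pi_i|\ge2$, so $c_i(e)\le r_i(\pi_i)\le c_i(f)$. The same argument gives $c_j(f)\le c_j(e)$.

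Now obtain $\tau$ from $\pi$ by sending each edge that has a default endpoint to that endpoint. Then $\tau$ is $\omega$-admissible, and we claim that it is \EFX{}.

By Proposition~\ref{prop:heavy}, in $\pi$ each non-dominant vertex receives only edges that are free for it. In particular, every edge with no dominant endpoint is free for one of its endpoints. By the choice of defaults, each non-dominant vertex therefore receives only free edges in $\tau$ too, and so it is light.

Let $i$ be dominant. If $j\ne i$ is dominant, then $\tau_j\cap E_{ij}=\pi_j\cap E_{ij}$. If $j$ is not dominant, then $\tau_j\cap E_{ij}$ consists of all edges of $E_{ij}$ that are free for $j$, so it contains $\pi_j\cap E_{ij}$. Consequently $\tau_i\subseteq\pi_i$, and monotonicity carries \eqref{eq:efx} for $i$ from $\pi$ to $\tau$.
\end{proof}

If some thin pair cannot be split, no orientation is $\omega$-admissible. Assume that every thin pair can be split. Call a thin pair \emph{tied} if it can be split in both ways, which means that its two edges $e,f$ satisfy $c_i(e)=c_i(f)$ and $c_j(e)=c_j(f)$.

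The $\omega$-admissible orientations differ only in how the tied pairs are split. Introduce one Boolean variable for each tied pair to record this choice. Truth assignments then correspond to $\omega$-admissible orientations $\tau$, and each statement $[g\in\tau_i]$ is a literal or a constant. Observe that
\begin{equation}\label{eq:invariant}
|\tau_i|,\quad\text{the multiset }\{c_i(g):g\in\tau_i\},\quad\text{and all }c_i(\tau_j\cap E_{ij})
\quad\text{do not depend on }\tau.
\end{equation}

Call $i$ \emph{active} if it belongs to a tied pair and $|\tau_i|\ge3$. For each active $i$, fix one tied pair containing $i$, and call its two edges the \emph{pivots} of $i$. The formula $\psi$ consists of the clauses
\[
\neg[y\in\tau_i]\ \vee\ \neg[g\in\tau_i]
\]
for all active $i$, both pivots $y$ of $i$, and all $g\in E_i$ with $c_i(\{y,g\})>c_i(y)$. After constants are simplified, $\psi$ is a \textsc{2SAT} formula.

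\begin{algorithm}[ht]
\caption{\textsc{FindManyHeavy}$(G,c,\omega)$}\label{alg:many}
\textbf{Input:} An instance with closed costs, and an orientation $\omega$ of its core edges.\\
\textbf{Output:} An \EFX{} orientation or \false.
\begin{algorithmic}[1]
\If{some thin pair cannot be split} \Return \false \EndIf
\State build $\psi$ and search for a satisfying assignment
\If{there is none} \Return \false \EndIf
\State $\tau\gets$ the $\omega$-admissible orientation given by that assignment
\If{$\tau$ is \EFX{}} \Return $\tau$ \EndIf
\State \Return \false
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:many}
\textsc{FindManyHeavy} has the following properties.
\begin{enumerate}
\item Any orientation that it returns is \EFX{}.
\item If some \EFX{} orientation extends $\omega$ and has at least two heavy vertices, then it returns an orientation.
\item It runs in $O(n+m)$ time.
\end{enumerate}
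\end{lemma}
\begin{proof}
(1): The routine tests this before returning.

(2): By Lemma~\ref{lem:admissible}, there is an $\omega$-admissible \EFX{} orientation $\sigma$. We show that $\sigma$ satisfies $\psi$, and that every $\omega$-admissible $\tau$ satisfying $\psi$ is \EFX{}.

Let $i$ be active, and let $t_i$ be the common cost to $i$ of its two pivots. In $\sigma$, vertex $i$ receives one pivot, and its partner $j$ in the tied pair receives the other. Hence
\[
t_i\le r_i(\sigma_i)\le c_i(\sigma_j\cap E_{ij})=t_i.
\]
Since $|\sigma_i|\ge3$, any two edges of $\sigma_i$ together cost at most $r_i(\sigma_i)=t_i$. So $\sigma$ satisfies the clauses of $i$, and $\psi$ is satisfiable.

Now let $\tau$ satisfy $\psi$. By \eqref{eq:invariant}, it is enough to prove $r_i(\tau_i)\le r_i(\sigma_i)$ for each $i$. If $i$ belongs to no tied pair, then $\tau_i=\sigma_i$. If $|\tau_i|\le2$, then $r_i(\tau_i)$ is determined by the costs of the individual edges of $\tau_i$, so it equals $r_i(\sigma_i)$ by \eqref{eq:invariant}. Otherwise $i$ is active. Let $y$ be the pivot in $\tau_i$. The clauses give $c_i(\{y,g\})=c_i(y)$ for every $g\in\tau_i$. Since $c_i$ is closed,
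\[
r_i(\tau_i)\le c_i(\tau_i)=c_i(y)=t_i=r_i(\sigma_i).
\]

(3): The defaults and splits are found in $O(n+m)$ time. The formula $\psi$ has at most $m$ variables, and it is built by examining at most $2\sum_i|E_i|\le4m$ possible clauses. Solving it and testing $\tau$ take $O(n+m)$ time.
\end{proof}

\subsection{\textsc{FindEFX} (Algorithm~\ref{alg:main})}

Calling \textsc{FindOneHeavy} for every dominant vertex would take more than linear time. The next proposition shows that two calls suffice.

\begin{proposition}\label{prop:negative}
If $G$ has no light orientation, then it has a negative edge. If $i$ is the only heavy vertex of an \EFX{} orientation, then $i$ is an endpoint of every negative edge.
\end{proposition}
\begin{proof}
If no edge is negative, we can give each edge to an endpoint for which it is free, and this orientation is light. For the second claim, suppose that a negative edge $e\notin E_i$ goes to $j$. By Proposition~\ref{prop:heavy}(1), $j$ also receives an edge of $E_{ij}$. Then $j$ is a second heavy vertex.
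\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{FindEFX}$(G,c)$}\label{alg:main}
\textbf{Input:} A multigraph instance with closed costs.\\
\textbf{Output:} An \EFX{} orientation, or \false{} if there is none.
\begin{algorithmic}[1]
\If{\textsc{FindLight}$(G,c)$ returns an orientation} \Return it \EndIf
\State $e\gets$ any negative edge
\For{each dominant endpoint $i$ of $e$}
  \If{\textsc{FindOneHeavy}$(G,c,i)$ returns an orientation} \Return it \EndIf
\EndFor
\For{each of the $2^h$ orientations $\omega$ of the core edges} \Comment{one iteration if $h=0$}
  \If{\textsc{FindManyHeavy}$(G,c,\omega)$ returns an orientation} \Return it \EndIf
\EndFor
\State \Return \false
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given a multigraph of chores with closed costs and $h$ core edges, one can find an \EFX{} orientation, or determine that there is none, in $O(2^h(n+m))$ time.
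\end{theorem}
\begin{proof}
Run \textsc{FindEFX}. If a light orientation exists, one is returned by Lemma~\ref{lem:light}, and it is \EFX{}. Assume that none exists. Then the edge $e$ exists by Proposition~\ref{prop:negative}, and the calls to \textsc{FindOneHeavy} have valid inputs. Any orientation returned is \EFX{}, by Lemmas~\ref{lem:one}(1) and~\ref{lem:many}(1).

Suppose that $G$ has an \EFX{} orientation $\pi$. It has a heavy vertex. If it has exactly one, that vertex is a dominant endpoint of $e$, by Propositions~\ref{prop:heavy}(1) and~\ref{prop:negative}. The first loop then returns an orientation, by Lemma~\ref{lem:one}(2). If it has at least two, then the call in which $\omega$ is the restriction of $\pi$ to the core edges succeeds, by Lemma~\ref{lem:many}(2). In neither case does the algorithm return \false.

There are at most $3+2^h$ calls, and each takes $O(n+m)$ time.
\end{proof}

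\begin{corollary}\label{cor:linear}
For closed costs, the task in Theorem~\ref{thm:main} takes $O(n+m)$ time on multigraphs of multiplicity at most two, and on multigraphs of any multiplicity with at most one dominant vertex.
\end{corollary}
\begin{proof}
In both cases $h=0$.
\end{proof}

The second class is best possible in terms of the number of dominant vertices, since the two-vertex instances of \cite{hsuking} are NP-hard. That reduction turns a \textsc{Partition} instance with $k$ numbers into an additive instance with $h\le k$. Under the Exponential Time Hypothesis, \textsc{Partition} cannot be solved in time $2^{o(k)}$ times a polynomial in the input length \cite{jansen}. Under that hypothesis, the factor $2^h$ in Theorem~\ref{thm:main} therefore cannot be improved to $2^{o(h)}$.

\section{Hardness for Multigraphs of Small Multiplicity}\label{sec:hard}

We give three reductions. The first two start from \textsc{2P2N-3SAT} and share an auxiliary graph. The third starts from \textsc{Vertex-Cover}. All three problems are in NP, because an orientation can be checked in polynomial time.

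The auxiliary graph $F$ is a subdivided form of the graph balancing construction in \cite{ebenlendr}. Given a non-empty \textsc{2P2N-3SAT} formula, create a vertex for each literal, a vertex for each clause, and a \emph{connector} for each occurrence of a literal in a clause. Each edge has a weight at each of its endpoints.
\begin{itemize}
\item Complementary literals are joined by a \emph{variable edge}, of weight $2$ at both endpoints.
\item The connector $p$ for an occurrence of $\ell$ in $C$ is joined to $\ell$ and to $C$. Both edges have weight $2$ at $p$ and weight $1$ at the other endpoint.
\end{itemize}
The graph $F$ has no self-loops, has maximum degree three, and has more than four vertices. So every vertex has a non-neighbour other than itself. The \emph{load} of a vertex in an orientation is the total weight, at that vertex, of the edges of $F$ that it receives. An orientation of $F$ is \emph{balanced} if every load is at most $2$.

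\begin{lemma}\label{lem:balanced}
The formula is satisfiable if and only if $F$ has a balanced orientation.
\end{lemma}
\begin{proof}
Given a satisfying assignment, send each variable edge to its false literal. Consider a connector $p$ between $\ell$ and $C$. If $\ell$ is true, give $\{\ell,p\}$ to $\ell$ and $\{p,C\}$ to $p$. Otherwise give $\{\ell,p\}$ to $p$ and $\{p,C\}$ to $C$. Literals and connectors have load $2$. The load of a clause is its number of false literals, which is at most $2$.

Given a balanced orientation, declare a literal true if it does not receive its variable edge. Each clause $C$ leaves some edge $\{p,C\}$ to a connector $p$. The other edge of $p$ must then go to its literal. That literal has no room for its variable edge, so it is true.
\end{proof}

\begin{theorem}\label{thm:three}
The \EFX{} orientation problem is NP-complete for multigraphs of multiplicity at most three with no self-loops, even if costs are additive and all edge costs lie in $\{0,1,2\}$.
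\end{theorem}
\begin{proof}
Start from $F$, with its weights as costs. For every ordered pair $(i,j)$ of distinct vertices, add an edge $a_{ij}$ between them with $c_i(a_{ij})=2$ and $c_j(a_{ij})=0$. The multiplicity is at most three.

Extend a balanced orientation of $F$ by giving each $a_{ij}$ to $j$. The result $\pi$ satisfies $c_i(\pi_i)\le2\le c_i(\pi_j)$ for all $i\ne j$, so it is \EFX{}.

Conversely, let $\pi$ be \EFX{}, and suppose that some vertex $i$ has load greater than $2$. Then $i$ receives at least two edges that are costly for it, so it is heavy. Let $j$ be a non-neighbour of $i$ in $F$. Then $E_{ij}=\{a_{ij},a_{ji}\}$ and $c_i(\pi_j)\le2$. By Proposition~\ref{prop:heavy}(1), $j$ receives $a_{ij}$. It also receives $a_{ji}$, as otherwise $r_i(\pi_i)\ge c_i(\pi_i\setminus\{a_{ji}\})>2$. Since $a_{ji}$ is costly for $j$, the vertex $j$ is heavy. But $i$ receives no edge of $E_{ij}$, which contradicts Proposition~\ref{prop:heavy}(1). So $\pi$ restricts to a balanced orientation of $F$, and Lemma~\ref{lem:balanced} finishes the proof.
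\end{proof}

For the two weaker criteria, one parallel edge can be saved.

\begin{theorem}\label{thm:ef1}
The EF1 and EFX$_-$ orientation problems are NP-complete for multigraphs of multiplicity at most two with no self-loops, even if costs are additive and all edge costs lie in $\{0,1\}$.
\end{theorem}
\begin{proof}
For such costs, both criteria are equivalent to
\begin{equation}\label{eq:ef1}
c_i(\pi_i)\le c_i(\pi_j)+1\qquad\text{for all }i\ne j.
\end{equation}
Start from $F$, and give each of its edges cost $1$ at both endpoints. For every ordered pair $(i,j)$ of distinct vertices, add an edge $a_{ij}$ between them with $c_i(a_{ij})=1$ and $c_j(a_{ij})=0$, unless $\{i,j\}$ is an edge of $F$ of weight $2$ at $i$. Every edge of $F$ has weight $2$ at some endpoint, so the multiplicity is at most two.

Extend a balanced orientation of $F$ by giving each $a_{ij}$ to $j$. A vertex that receives at most one edge of $F$ satisfies \eqref{eq:ef1}. Any other vertex $i$ receives exactly two edges of $F$, both of weight $1$ at $i$, and has $c_i(\pi_i)=2$. Each $j\ne i$ then receives either $a_{ij}$ or an edge $\{i,j\}$ of $F$ of weight $2$ at $i$. So $c_i(\pi_j)\ge1$, and \eqref{eq:ef1} holds.

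Conversely, suppose that $\pi$ satisfies \eqref{eq:ef1}, and fix $i$. For a non-neighbour $j$ of $i$ in $F$ we have $c_i(\pi_j)\le1$, so $i$ receives at most two edges of $F$. Suppose that one of them, $\{i,k\}$, has weight $2$ at $i$. It is the only edge of $E_{ik}$ that is costly for $i$. Hence $c_i(\pi_k)=0$, and $i$ receives no other edge of $F$. In all cases the load of $i$ is at most $2$, and Lemma~\ref{lem:balanced} applies.
\end{proof}

Finally, we show that closedness cannot be omitted from Corollary~\ref{cor:linear}. A cost function is \emph{XOS} if it is a maximum of non-negative additive functions. We take these functions to be listed in the input.

\begin{theorem}\label{thm:xos}
The \EFX{} orientation problem is NP-complete for multigraphs of multiplicity two with one dominant vertex, even if one cost function is XOS and all others are additive.
\end{theorem}
\begin{proof}
Let $(H,k)$ be an instance of \textsc{Vertex-Cover} with at least two vertices. Add to $H$ a vertex $s$ with a self-loop $z$, and join $s$ to each $v\in V(H)$ by two edges $e_v$ and $f_v$. Vertex $v$ has additive costs, with cost $1$ for $e_v$ and cost $0$ for all other edges. Put $c_s(X)=0$ if $X\cap E_s=\emptyset$, and otherwise
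\[
c_s(X)=\max\bigl\{k,\ |\{v : e_v\in X\}|\bigr\}.
\]
This is the maximum of the additive function that counts the edges $e_v$ and the $|E_s|$ additive functions that charge $k$ for one edge of $E_s$. The assumptions of Section~\ref{sec:prelim} hold, and $s$ is the only dominant vertex.

Let $C$ be a vertex cover with $|C|\le k$. Give each edge of $H$ to an endpoint in $C$. Give $f_v$ to each $v\in C$, give $e_v$ to each $v\in V(H)\setminus C$, and give the remaining edges to $s$. Every $v\in V(H)$ is light, and $c_s(\pi_s)=k=c_s(\pi_v)$. So this orientation $\pi$ is \EFX{}.

Conversely, let $\pi$ be \EFX{}, and put $C=\{v : e_v\in\pi_s\}$. All vertices of $H$ are light, by Proposition~\ref{prop:heavy}(1). So a vertex $v\in V(H)\setminus C$ receives $e_v$ and nothing else, which shows that $C$ is a vertex cover. For any $v\in V(H)$, we have $|C|\le c_s(\pi_s\setminus\{z\})\le c_s(\pi_v)\le k$.
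\end{proof}

\section{On the Symmetric Additive Case}\label{sec:additive}

An additive instance is \emph{symmetric} if $c_i(e)=c_j(e)$ for every $e\in E_{ij}$. Hsu and King \cite{hsuking} proved that the \EFX{} orientation problem is NP-complete for such instances with two vertices. With a third vertex, the enumeration in \textsc{FindEFX} becomes unnecessary.

\begin{lemma}\label{lem:symmetric}
Let $(G,c)$ be symmetric and additive, with $n\ge3$. If some \EFX{} orientation $\pi$ has at least two heavy vertices, then $G$ has multiplicity at most two.
\end{lemma}
\begin{proof}
Let $i$ be heavy. By Proposition~\ref{prop:heavy}(1) and symmetry, every $j\ne i$ receives an edge that is costly for $j$. So all vertices are heavy, by Proposition~\ref{prop:heavy}(2). In particular, $w_{ij}=c_i(\pi_j\cap E_{ij})=c_j(\pi_j\cap E_{ij})$ is positive for all $i\ne j$.

Since $j$ also receives an edge shared with a third vertex, $\pi_j\cap E_{ij}$ is a proper subset of $\pi_j$. Together with \eqref{eq:efx}, this gives $r_i(\pi_i)\le w_{ij}\le r_j(\pi_j)$. The same holds with $i$ and $j$ exchanged, so $r_j(\pi_j)=w_{ij}$ for all $i\ne j$.

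Suppose that $j$ receives at least two edges of some $E_{jk}$. One of them, say $g$, has positive cost, because $w_{kj}>0$. Choose $i\notin\{j,k\}$. Then $(\pi_j\cap E_{ij})\cup\{g\}$ is a proper subset of $\pi_j$, and its cost to $j$ is $w_{ij}+c_j(g)>r_j(\pi_j)$. This is impossible. So each of $j$ and $k$ receives at most one edge of $E_{jk}$.
\end{proof}

\begin{theorem}\label{thm:symmetric}
Given a multigraph of chores with at least three vertices and symmetric additive costs, one can find an \EFX{} orientation, or determine that there is none, in $O(n+m)$ time.
\end{theorem}
\begin{proof}
If the multiplicity is at most two, use Corollary~\ref{cor:linear}. Otherwise, every \EFX{} orientation has at most one heavy vertex, by Lemma~\ref{lem:symmetric}. The proof of Theorem~\ref{thm:main} then shows that \textsc{FindEFX} remains correct without its second loop. What is left makes at most three calls, each taking $O(n+m)$ time.
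\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that \EFX{} orientations of chores can be found in linear time on graphs and, for closed costs, on multigraphs of multiplicity two. For additive costs, NP-completeness begins at multiplicity three for \EFX{} and at multiplicity two for EF1.

\end{document}
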